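# Finding k Nearest Neighbors at the Cost of Searching n/k Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present an index for Euclidean $k$-nearest neighbor search whose search cost falls as $k$ grows. Suppose that only $O(k)$ data points lie within $c$ times the distance from the query to its $k$th neighbor. For $c>\sqrt3$ we reach expected recall $1-\delta$ with a constant number of single-neighbor searches among $n/k$ points, followed by a scan of $O(k)$ entries from lists of total size $O(n)$. With polynomially many lists the same query cost is possible for every $c>1$, and for $c>\sqrt5$ we find all $k$ neighbors. For example, $c=2$ and $k=n^{1/8}$ give near-linear space and query time $n^{1/8+o(1)}$, which is less than the known bounds for finding one neighbor. Both thresholds are sharp. Below $\sqrt5$, finding all $k$ neighbors is as hard as a search among $n-k$ points. Below $\sqrt3$, no index that scans $O(1)$ lists of length $O(k)$ has linear size.

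## 1 Introduction

### 1.1 Our results

Aumüller, Christiani, Pagh, and Vesterli [1] designed PUFFINN for the $(k,\delta)$ nearest neighbor problem: return $k$ points so that *each returned point is a true neighbor* with probability $1-\delta$. If the output is in random order, this says that the expected recall is $1-\delta$. Their correctness proof shows something stronger, namely that *each true neighbor is returned* with probability $1-\delta$. Hashing methods with this stronger guarantee have two costs in common:

- All $n$ points are inserted into the hash tables, however large $k$ is.
- The time bound is never smaller than the bound for finding one neighbor among $n$ points.

We ask whether the problem as defined is cheaper than the problem these methods solve. We show that both costs can be avoided.

Call a query *$c$-separated* if only $O(k)$ points lie within $c$ times the distance to its $k$th neighbor. The theorems allow any bound $K$ in place of $O(k)$. Our contributions are the following.

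1. For every $c>1$, we reduce recall $1-\delta$ on $c$-separated queries to $O(1)$ single-neighbor searches among $n/k$ points and $O(k)$ distance computations. The reduction stores lists of total size $O(k(n/k)^t)$, where $t=1$ for $c>\sqrt3$ and $t=\lfloor(c^2-1)^{-2}\rfloor+2$ otherwise. One search among $n/k$ points is also necessary (Section 3).
2. For $c>\sqrt5$, the same index returns all $k$ neighbors with probability $1-\delta$ (Section 3).
3. We give a stopping rule that guarantees the recall on *every* query and adapts to $K$ (Section 4).
4. For $c<\sqrt5$, we show that the stronger guarantee is as hard as a search among $n-k$ points. Among indexes that scan few lists, the threshold $\sqrt3$ and the growth $t=\Theta((c-1)^{-2})$ are optimal (Section 5).

In particular, for $c>\sqrt3$ and $k\ge n^{1/(2c^2)}$ we obtain space $n^{1+o(1)}$ and query time $kn^{o(1)}$. Up to the $n^{o(1)}$ factors, these are the sizes of the input and the output.

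### 1.2 Related work

**Locality-sensitive hashing.** Andoni et al. [2] give the optimal hashing trade-off for one approximate neighbor, with time $n^{\rho_q}$ and space $n^{1+\rho_u}$. McCauley [3] modestly lowers the query exponent at near-linear space by function inversion. Our reduction can use either structure.

The standard route to $k$ neighbors splits the data randomly into about $k$ parts and searches all of them, in time $k(n/k)^{\rho_q}$. Ahle et al. [4] obtain a bound of this form without parameters for range reporting, and come close to the additive bound $n^\rho+k$ by multi-probing. Our bound is $(n/k)^{\rho_q}+k$. Other work on recall guarantees includes confirmation sampling [5] and the per-query tail bounds of Loh and Lee [6].

**Sampling and lists.** In two and three dimensions, shallow cuttings cover all shallow halfspaces by $O(n/k)$ lists of length $O(k)$ [7, 8]. Our lists are a dimension-free counterpart for separated queries. Samples with stored neighborhoods are also used in metric search [9, 10]. SOLO [11] routes a query through an index on a sample and then scans inverted lists, and we borrow its word *router*.

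For $c\ge3$ our reduction follows from the triangle inequality, by storing the $K$ nearest neighbors of each sample point. We claim nothing new in that range. Such plain neighbor lists fail for $c<1+\sqrt2$. To see this, let the query $0$ have neighbors $e_1,\dots,e_k$ and put a large crowd at each point $c'e_i$, where $c<c'<1+\sqrt2$. The list of $e_i$ then fills up with its own crowd. Our main step is to move the center of the list away from such crowds, in a way that brings it closer to all relevant queries at once.

**Tools.** The construction applies the relaxation method of Agmon, Motzkin, and Schoenberg [12] to the distance to a measure of Chazal et al. [13]. Averaging $t$ samples to approximate a centroid is Maurey's argument [14]. One lower bound uses hypercontractivity in the manner of Panigrahy et al. [15].

## 2 Preliminaries

### 2.1 Problem Definition

The dataset $S$ consists of $n$ indexed points in $\mathbb R^d$, which may coincide. Ties in distance are broken by index. We write $N_k(z)$ for the $k$ points nearest to $z$ and $r_k(z)$ for the distance to the last of them. The *recall* of an output of $k$ points is the fraction of $N_k(q)$ that it contains.

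**Definition 1.** A query $q$ is *$(k,K,c)$-separated* if at most $K$ points of $S$ are within distance $c\,r_k(q)$ of $q$.

Let $\mu_Y$ denote the centroid of $Y\subseteq S$, and put
$$D_M(z)=\Big(\frac1M\sum_{y\in N_M(z)}\|y-z\|^2\Big)^{1/2}.$$
This is the minimum, over all $M$-point subsets of $S$, of the root mean square distance from $z$. Hence $D_M$ is 1-Lipschitz.

We work in the real RAM, and queries are independent of the randomness of the index. Constants in $O(\cdot)$ depend only on $c$ and $\delta$. We have not optimized them.

### 2.2 Single-Neighbor Search

A *base index* stores $m$ points in space $\mathsf{Sp}(m)$ and answers any query in time $\mathsf Q(m)$, where both functions are nondecreasing. On a $(1,1,c)$-separated query it returns the nearest neighbor with probability at least $2/3$. Every $c$-approximate nearest neighbor structure is a base index.

**Fact 2** ([2], with the reduction from nearest to near neighbors in [16]). If $\rho_q,\rho_u\ge0$ satisfy
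$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ge\sqrt{2c^2-1},$$
then there is a base index with $\mathsf{Sp}(m)=d\,m^{1+\rho_u+o(1)}$ and $\mathsf Q(m)=d\,m^{\rho_q+o(1)}$.

## 3 Data Structure

### 3.1 Description

Define
$$\gamma_1=3,\qquad \gamma_t=1+\frac1{\sqrt{t-1}}\quad(t\ge2).$$
Let $t$ be the least integer with $\gamma_t<c^2$, and put $\gamma=\gamma_t$. If $c>\sqrt5$ and all $k$ neighbors are wanted, put $t=1$ and $\gamma=5$ instead. In both cases set
$$\xi=\min\Big\{1,\frac{c^2-\gamma}3\Big\},\qquad \varepsilon=\frac{\xi}{2c^2},\qquad \beta=\frac1{1-\gamma^{-1/2}},\qquad M=\lceil K/\varepsilon\rceil.$$
We assume $n\ge\max\{M,8K\}$, since otherwise a scan of $S$ is fast enough.

**Routers.** A router has $g=\lceil K/k\rceil$ groups of $s=\lfloor n/(4gk)\rfloor$ slots. Each slot holds an independent uniform point of $S$, and each group has its own base index. The router queries all groups and returns the slot of the nearest answer, or an arbitrary slot if there is no answer.

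**Lists.** A repetition consists of $t$ independent routers and a table. For every choice of one slot per router, let $a$ be the average of the $t$ chosen points. The table stores the list $\Lambda(a)\subseteq S$ computed by Algorithm 1 below.

**Query algorithm.** We use $J=O(1)$ independent repetitions. In each one we query the routers and read the list addressed by their answers. We return the $k$ nearest distinct points that were read.

**Theorem 3.** Fix $c>1$ and $\delta\in(0,1)$, and let $k\le K$. The data structure has
$$\text{space }\ O\Big(nd+\frac Kk\,\mathsf{Sp}(n/K)+K(n/k)^t\Big),\qquad \text{query time }\ O\Big(\frac Kk\,\mathsf Q(n/K)+dK\Big).$$
Its lists are built in time $O(nd\,(n/k)^t)$. For every $(k,K,c)$-separated query $q$:

- (a) with $\gamma=\gamma_t$, the expected recall is at least $1-\delta$;
- (b) with $c>\sqrt5$ and $\gamma=5$, the output equals $N_k(q)$ with probability at least $1-\delta$.

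### 3.2 Building a List

Translate so that $a=0$. For $Y\subseteq S$ with $|Y|=M$, consider the affine function
$$F_Y(z)=\frac1M\sum_{y\in Y}\|y\|^2-2\langle z,\mu_Y\rangle .$$
Then
$$F(z):=D_M(z)^2-\|z\|^2=\min_Y F_Y(z),$$
and the minimum is attained at $Y=N_M(z)$. So the queries with $F(q)\ge\varphi$ form a convex set. The algorithm walks toward this set by projections.

> **Algorithm 1: BUILD-LIST$(a)$**, in coordinates with $a=0$
>
> 1. Set $\Delta\gets D_M(0)$, $\eta\gets\varepsilon\Delta^2/8$, and $\Lambda\gets\emptyset$.
> 2. For each level $\varphi=i\eta$ with $i=0,\dots,\lfloor8\beta^2/\varepsilon\rfloor$, set $w\gets0$ and repeat the following at most $\lceil(80\beta^2/\varepsilon)^2\rceil$ times:
>    - Set $Y\gets N_M(w)$.
>    - If $F_Y(w)\ge\varphi-\eta$, add $Y$ to $\Lambda$ and go to the next level.
>    - If $\mu_Y=0$, go to the next level.
>    - Replace $w$ by its projection onto the halfspace $\{z:F_Y(z)\ge\varphi\}$.
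> 3. Return $\Lambda$.

There are $O(1)$ iterations, each taking time $O(nd)$. The list has $O(K)$ entries. It has at least $M\ge k$ entries, because level $0$ adds $N_M(a)$.

**Lemma 4.** For every $q$ with $\|q-a\|\le\gamma^{-1/2}D_M(q)$ there is a point $w$ with $\|q-w\|\le\|q-a\|$ such that
$$\|y-q\|^2\ \ge\ (1-\varepsilon)D_M(q)^2-2\langle q-w,\,y-a\rangle\qquad\text{for all }y\in S\setminus\Lambda(a).$$

*Proof.* Let $a=0$. The Lipschitz property gives $\Delta/2\le D_M(q)\le\beta\Delta$. If $\Delta=0$, then $q=0$ and $D_M(q)=0$, so $w=0$ works. Assume $\Delta>0$.

Since $0\le F(q)\le\beta^2\Delta^2$, some level satisfies $\varphi\le F(q)<\varphi+\eta$. Consider an iteration at this level that does not add $Y$. Then
$$F_Y(w)<\varphi-\eta\qquad\text{and}\qquad F_Y(q)\ge F(q)\ge\varphi.$$
Thus $\mu_Y\ne0$ and $q$ lies in the halfspace. The projection $w'$ therefore satisfies
$$\|q-w'\|^2\le\|q-w\|^2-\|w-w'\|^2,\qquad \|w-w'\|>\frac{\eta}{2\|\mu_Y\|}.$$
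In particular $\|q-w\|\le\|q\|\le\beta\Delta$ holds throughout, so $\|w\|\le2\beta\Delta$ and
$$\|\mu_Y\|\le\|w\|+D_M(w)\le2\|w\|+\Delta\le5\beta\Delta.$$
Each projection lowers $\|q-w\|^2$ by more than $(\varepsilon\Delta/(80\beta))^2$. Hence there are fewer than $(80\beta^2/\varepsilon)^2$ projections. The level therefore ends by adding $N_M(w)$ for a point $w$ with $F(w)\ge\varphi-\eta\ge F(q)-2\eta$.

A point $y\notin N_M(w)$ has $\|y-w\|\ge D_M(w)$, that is, $\|y\|^2-2\langle w,y\rangle\ge F(w)$. Consequently
$$\|y-q\|^2=\|y\|^2-2\langle w,y\rangle+\|q\|^2-2\langle q-w,y\rangle\ \ge\ D_M(q)^2-2\eta-2\langle q-w,y\rangle.$$
Finally, $2\eta=\varepsilon\Delta^2/4\le\varepsilon D_M(q)^2$. ∎

### 3.3 Correctness

Fix a $(k,K,c)$-separated query $q$, and write $N=N_k(q)$ and $r=r_k(q)$. At least $M-K>0$ points of $N_M(q)$ are farther than $cr$ from $q$. Thus
$$(1-\varepsilon)D_M(q)^2>(1-\varepsilon)^2c^2r^2\ge(c^2-\xi)r^2\ge(\gamma+2\xi)r^2.$$

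Let $a$ be an average of points of $N$. Then $\|q-a\|\le r$, so Lemma 4 applies. Averaging its conclusion over any nonempty $A\subseteq N\setminus\Lambda(a)$ and applying Cauchy–Schwarz gives
$$(\gamma+2\xi)\,r^2\ <\ r^2+2\,\|q-a\|\,\|\mu_A-a\|.\tag{1}$$

Both thresholds come from (1). A single missed neighbor can be at distance $2r$ from $a$, which makes the right side $5r^2$. The centroid of a set of missed neighbors is on average within distance $r$ of a member of that set, which makes it $3r^2$.

**Lemma 5.** Let $\gamma=\gamma_t$ and $\emptyset\ne U\subseteq N$. If $a$ is the average of $t$ independent uniform points of $U$, then $\mathrm E\,|U\cap\Lambda(a)|\ge\xi^2|U|/12$.

*Proof.* Let $v$ be the average of $\|x-\mu_U\|^2$ over $x\in U$. Then $\|q-\mu_U\|^2+v\le r^2$, and so
$$\mathrm E\|\mu_U-a\|^2=v/t,\qquad \mathrm E\|q-a\|^2\le r^2-(1-1/t)v.$$
Put $Z=2\|q-a\|\,\|\mu_U-a\|$. By Cauchy–Schwarz,
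$$\mathrm EZ\le2\sqrt{\big(r^2-(1-1/t)v\big)\,v/t}\ \le\ (\gamma_t-1)r^2.$$
For $t=1$ the last step uses $v\le r^2$. For $t\ge2$ the expression under the root is a quadratic in $v$ with maximum $r^4/(4(t-1))$. By Markov's inequality, the event $Z\le(\gamma_t-1+\xi)r^2$ has probability at least $\xi/(\gamma_t-1+\xi)\ge\xi/3$.

Suppose this event occurs. Let $f=|U\cap\Lambda(a)|/|U|$ and $A=U\setminus\Lambda(a)$. If $A$ is empty, then $f=1$. Otherwise $\|\mu_A-\mu_U\|\le2fr$, because $U$ has diameter at most $2r$. Now (1) gives
$$(\gamma_t+2\xi)r^2<r^2+Z+4fr^2\le(\gamma_t+\xi+4f)r^2.$$
In both cases $f>\xi/4$, so $\mathrm Ef\ge\xi^2/12$. ∎

**Lemma 6.** A router returns each $x\in N$ with probability at least $1/(24k)$.

*Proof.* For a fixed slot, consider the event that

- the slot holds $x$,
- no other slot holds a point of $N$, and
- no other slot of its group holds a point within distance $cr$ of $q$.

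This event has probability at least $\frac1n(1-gsk/n-sK/n)\ge\frac1{2n}$. There are $gs\ge n/(8k)$ slots, and their events are disjoint. On each event, $q$ is $(1,1,c)$-separated in the group of $x$. The base index of that group then returns $x$ with probability at least $2/3$, and $x$ precedes all other answers. ∎

*Proof of Theorem 3.* A repetition has $tg$ base indexes on at most $n/K$ points each. It has at most $(n/k)^t$ lists, each of length $O(K)$. This gives the resource bounds once $J=O(1)$. Every point of $N$ that is read appears in the output.

For (a), let $U_j\subseteq N$ be the set of neighbors missed by the first $j$ repetitions, and let $\nu_j=\mathrm E|U_j|/k$. Condition on $U_j$. By Lemma 6, the next repetition selects each tuple in $U_j^t$ with probability at least $(24k)^{-t}$. By Lemma 5, the expected number of new neighbors it finds is at least
$$\Big(\frac{|U_j|}{24k}\Big)^t\cdot\frac{\xi^2|U_j|}{12}.$$
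With $\lambda=\xi^2/(12\cdot24^t)$, Jensen's inequality gives $\nu_{j+1}\le\nu_j-\lambda\nu_j^{t+1}$. While $\nu_j>\delta$, each repetition multiplies it by at most $1-\lambda\delta^t$. So $J=\lceil\ln(1/\delta)/(\lambda\delta^t)\rceil$ suffices.

For (b), suppose a router returns some $a\in N$. If some $y\in N$ were missing from $\Lambda(a)$, then (1) with $A=\{y\}$ would give $(5+2\xi)r^2<5r^2$, which is impossible. By Lemma 6 each repetition therefore finds all of $N$ with probability at least $1/24$. So $J=\lceil24\ln(1/\delta)\rceil$ suffices. ∎

### 3.4 Comparison to Other Approaches

Splitting the data into $K$ parts and searching all of them costs space $K\,\mathsf{Sp}(n/K)$ and time $K\,\mathsf Q(n/K)$. Theorem 3 divides both terms by $k$. Combined with Fact 2 it gives the following.

**Corollary 7.** Let $d$ and $K/k$ be $n^{o(1)}$, let $m=n/k$, and let $\rho_q,\rho_u$ be as in Fact 2. On $(k,K,c)$-separated queries, expected recall $1-\delta$ is possible with
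$$\text{space }\ (m^{1+\rho_u}+km^t)\,n^{o(1)},\qquad\text{query time }\ (m^{\rho_q}+k)\,n^{o(1)}.$$
If $c>\sqrt3$ and $k\ge n^{1/(2c^2)}$, the choice $\rho_q=\rho_u=1/(2c^2-1)$ gives space $n^{1+o(1)}$ and time $kn^{o(1)}$.

For $c=2$, $k=n^{1/8}$, and near-linear space, our query exponent is $1/8$. Fact 2 gives $65/128$ by splitting, and $7/16$ for a single neighbor.

There is also a polynomial gain for every $1<c\le\sqrt3$. Take $\rho_u=t-1$. This is strictly less than $(2c^2-1)/(c^2-1)^2$, so the best $\rho_q$ in Fact 2 is positive. In the space that splitting uses, the time drops from $km^{\rho_q}$ to $m^{\rho_q}+k$. For $k=n^\kappa$ with $0<\kappa<\rho_q$, this is also polynomially below $n^{\rho_q}$.

The search among $n/k$ points cannot be removed. If we copy each of $m$ points $k$ times, a $(1,1,c)$-separated query becomes $(k,k,c)$-separated. When the expected recall is at least $2/3$, a random output point is a copy of the nearest neighbor with probability at least $2/3$. For $K=O(k)$ the two problems are thus equivalent, up to constant factors and the cost of storing the data and of storing and reading the lists.

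## 4 A Recall Guarantee for Every Query

Theorem 3 promises nothing on queries that are not separated. We now remove this restriction for $c>\sqrt3$. Let $\mathcal I$ be an index that returns the nearest neighbor of every query with probability at least $2/3$, in a time that may depend on the query. On the unit sphere, PUFFINN is such an index. Let $K(q)$ be the number of points within distance $c\,r_k(q)$ of $q$.

**Theorem 8.** Fix $c>\sqrt3$ and $\delta\in(0,1)$. For every $k$ and every power of two $L$, there is an index consisting of the data, $O(Ln)$ list entries, and $O(1)$ copies of $\mathcal I$ on samples of at most $n/k$ points, with the following properties.

- Every query has expected recall at least $1-\delta$.
- If $K(q)\le Lk$, then with probability at least $1-\delta$ the query costs one call to each copy and $O(dK(q))$ further time.

*Proof.* If $n<4k$ we scan $S$. Otherwise we use routers with a single group of $\lfloor n/(4k)\rfloor$ slots, indexed by $\mathcal I$. The third condition in the proof of Lemma 6 is then unnecessary, so that lemma holds for every query.

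Take $J_1$ independent routers as *searchers* and $J_2=\lceil(48/\delta)\ln(2/\delta)\rceil$ more as *auditors*. For each searcher slot, store its lists for $K=k,2k,4k,\dots,Lk$, using $S$ as the list if $M>n$. This takes $O(J_1Ln)$ entries.

A query calls every router once and then runs one stage for each value of $K$, in increasing order. A stage adds the lists of the searchers' answers to a candidate set $C$. Let $y$ be the $k'$th nearest candidate, where $k'=\lceil(1-\delta/2)k\rceil$. The stage returns the best $k$ candidates unless some auditor's answer is outside $C$ and precedes $y$. If no stage returns, we scan $S$.

*Recall.* Condition on the searchers, which fixes the nested candidate sets. Call a stage *bad* if $|C\cap N|<k'$. In a bad stage $y\notin N$, so every point of $N\setminus C$ precedes $y$.

If there are bad stages, let $C^*$ be the candidate set of the last one. Then $|N\setminus C^*|>\delta k/2$, and an auditor's answer in $N\setminus C^*$ prevents every bad stage from returning. By Lemma 6, the probability that there is no such answer is at most $(1-\delta/48)^{J_2}\le\delta/2$. The expected recall is therefore at least $(1-\delta/2)^2\ge1-\delta$.

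*Time.* Consider the first stage with $K\ge K(q)$, and put $\delta'=\delta/(J_2+2/\delta)$. By the proof of Theorem 3(a), a constant $J_1$ gives $\mathrm E|N\setminus C|\le\delta'k$ at this stage. By Markov's inequality the stage is bad with probability at most $2\delta'/\delta$.

If the stage is not bad, then $y\in N$, so only a point of $N\setminus C$ can prevent it from returning. Some auditor's sample contains such a point with probability at most $J_2\delta'$. The query thus ends by this stage with probability at least $1-\delta$. The stage costs grow geometrically and sum to $O(dK(q))$. ∎

## 5 Difficult Datasets

### 5.1 Finding All Neighbors Below $\sqrt5$

In the *planted problem* with parameters $\alpha>\tau>0$, the data points $x_i$ and the query $q$ are unit vectors. One point $x_*$ has $\langle q,x_*\rangle\ge\alpha$, and all others have $\langle q,x_i\rangle\le\tau$. The task is to find $x_*$. This includes the random instances of [2] in dimension $\omega(\log n)$. Put
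$$\alpha_c=1-1/c^2\quad(1<c\le\sqrt2),\qquad \alpha_c=\tfrac12\sqrt{c^2-1}\quad(\sqrt2\le c<\sqrt5).$$

**Proposition 9.** Let $1<c<\sqrt5$ and $\alpha_c<\alpha<1$, and let $\tau>0$ be small enough. Suppose an index for $n$ points returns each true neighbor of every $(k,k,c)$-separated query with probability at least $2/3$. Then it solves the planted problem on $n-k+1$ points with the same probability.

*Proof.* Store $k-1$ copies of the origin and the points $Rx_i$, where $R=\max\{1,2\alpha\}$.

If $\alpha\le1/2$, the origin and $Rx_*$ have squared distance at most $2-2\alpha$ from $q$. All other points have squared distance at least $2-2\tau$. If $\alpha>1/2$, the two bounds are $1$ and $1+4\alpha^2-4\alpha\tau$.

In both cases the ratio exceeds $c^2$ for small $\tau$. So $q$ is $(k,k,c)$-separated, and $Rx_*$ is one of its $k$ neighbors. ∎

Under the stronger guarantee, a larger $k\le n/2$ therefore does not shrink this search problem by more than a factor two. For $c\le\sqrt2$, the planted problem has essentially the same gap $c$ as the problem on $n/k$ points that Theorem 3 uses.

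At near-linear space, hashing solves the planted problem with exponent $1-\alpha^2$ as $\tau\to0$, which is optimal in the list-of-points model of [2]. For $c$ just above $\sqrt3$ and $k=n^{1/6}$, this exponent is about $1/2$. Corollary 7 reaches recall $1-\delta$ with exponent $1/6$.

### 5.2 Recall Below $\sqrt3$

An *inverted file* is any collection of lists of data points, possibly random and data-dependent, with at most $W$ entries in total. A query reads at most $p$ lists of total length at most $T$, and it can return only points that it reads. Choosing the lists is free. Theorem 3 gives an inverted file with $p=O(1)$, $T=O(K)$, and $W=O(K(n/k)^t)$.

**Theorem 10.** For each statement below there are arbitrarily large datasets on which it applies to every inverted file with expected recall at least $1/2$ on all $(k,K,c)$-separated queries.

- (a) Let $1<c<\sqrt3$. For suitable $k$ and $K$, if $p=n^{o(1)}$ and $T\le Kn^{o(1)}$, then $W\ge n^{1+\Omega(1)}K/k$.
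- (b) Let $1<c<\sqrt3$, and let $K=k$ be a multiple of $4p$. Then $W\ge\frac{k}{16pT}\,n\,(n/k)^{1/(4p-1)}$.
- (c) Let $c>1$. For suitable $k$ and $K$, if $p=n^{o(1)}$ and $T\le Kn^{o(1)}$, then $W\ge K(n/k)^{1/(64(c^2-1)^2)-o(1)}$.

Each proof uses a finite set of queries. We fix the randomness so that the average recall on this set is at least $1/2$, and we discard lists longer than $T$. Parts (b) and (c) are proved in Appendix A.

**Synthetic dataset.** A query is an $s\times\ell$ array over $\{1,\dots,u\}$. A data point is such an array with exactly one entry erased in every row. Encode each entry as a standard basis vector of $\mathbb R^u$, and each erased entry as zero. Then
$$\|q-x\|^2=s+2\cdot\#\{\text{unerased entries in which }x\text{ and }q\text{ differ}\}.$$
The $k=\ell^s$ nearest neighbors of $q$ are its own erasures. There are $n=ku^{(\ell-1)s}$ data points and $(n/k)u^s$ queries.

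*Proof of (a).* Let $\psi=(c^2-1)/2<1$, and fix $\ell\ge2$ with $\psi\ell/(\ell-1)<1$. Let $u$ be a large constant and let $s\to\infty$, so that $s=\Theta(\log n)$. A point within distance $c\sqrt s$ of a query differs from it in at most $\psi s$ unerased entries. The number $K$ of such points therefore satisfies $K\le(\ell2^\ell u^\psi)^s$.

For a list $\Lambda$, let $\mathcal Q$ be the set of queries with at least $k/(4p)$ of their neighbors in $\Lambda$. We claim that, for large $s$,
$$|\mathcal Q|\le(3^s|\Lambda|)^{\ell/(\ell-1)}.\tag{2}$$

Assume $\mathcal Q\neq\emptyset$, and order the entries row by row. Let $\pi_e(\cdot\mid q_{<e})$ be the distribution of entry $e$ of a uniform member of $\mathcal Q$, given the earlier entries. Take it to be uniform if that prefix does not occur in $\mathcal Q$. Give entry $e$ of an array $q$ the cost
$$h_e(q)=-\ln\frac{\pi_e(q_e\mid q_{<e})+1/u}{2}\in[0,\ln 2u].$$
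For $q\in\mathcal Q$, the costs of all entries sum to at most $\ln|\mathcal Q|+s\ell\ln2$.

For a random erasure of this $q$, the cost of the erased entries is a sum of $s$ independent bounded terms. Its mean is at most $\frac1\ell\ln|\mathcal Q|+s\ln2$. By Hoeffding's inequality, it exceeds
$$B=\tfrac1\ell\ln|\mathcal Q|+s\ln3$$
with probability $e^{-\Omega(s)}<1/(4p)$. So every $q\in\mathcal Q$ has an erasure in $\Lambda$ whose erased entries cost at most $B$.

Now fix $x\in\Lambda$, and fill in its erased entries in order according to the distributions $(\pi_e+1/u)/2$. A completion whose filled entries cost $h$ arises with probability $e^{-h}$. Hence $x$ has at most $e^B$ completions of cost at most $B$. This gives $|\mathcal Q|\le|\Lambda|\,3^s|\mathcal Q|^{1/\ell}$, which is (2).

At least a third of the queries have recall at least $1/4$. Each of them belongs to the set $\mathcal Q$ of some list. Summing (2) over the lists gives
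$$\tfrac13(n/k)u^s\le9^s\,T^{1/(\ell-1)}\,W.$$
With $T\le Kn^{o(1)}$ and the bound on $K$, we obtain
$$\frac{W}{nK/k}\ \ge\ n^{-o(1)}\left(\frac{u^{1-\psi\ell/(\ell-1)}}{9\,(\ell2^\ell)^2}\right)^{s}.$$
For large $u$ the base is at least $2$, and $2^s=n^{\Omega(1)}$. ∎

### 5.3 What Remains Open

Theorem 10 concerns inverted files, and Proposition 9 is a reduction. Neither is an unconditional lower bound for arbitrary data structures. In Theorem 10(a) and (c), $K$ is polynomially larger than $k$. We do not know the threshold for near-linear space when $K=k$ and a query may read $n^{o(1)}$ lists. We also do not know the best exponent $t$ for a fixed $c\le\sqrt3$.

## A Remaining Proofs for Theorem 10

### A.1 Proof of Part (b)

Use the synthetic dataset with $s=1$ and $\ell=4p$. Call its points *sites*, and store $\omega=k/\ell$ copies of each site. Then $n/k=u^{\ell-1}$, and all $u^\ell$ queries are $(k,k,c)$-separated. Two distinct sites are both neighbors of at most one query. Since $c<\sqrt3$, the Johnson–Lindenstrauss lemma lowers the dimension to $O(\log n)$ while preserving these properties.

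Suppose a list $\Lambda$ contains $z_x\le\omega$ copies of site $x$. For a query $q$, let $h$ be the sum of $z_x$ over its $\ell$ neighboring sites, and put $b(q,\Lambda)=\max\{0,h-\omega\}$. With sums ranging over these sites,
$$b(q,\Lambda)^2\le h^2-\sum_x z_x^2=\sum_{x\ne x'}z_xz_{x'}.$$
Each ordered pair of sites occurs for at most one query, so $\sum_q b(q,\Lambda)^2\le|\Lambda|^2\le T|\Lambda|$. Summing over the lists gives at most $TW$.

The queries read at most $pu^\ell$ lists in total, and a read finds at most $\omega+b(q,\Lambda)$ neighbors. By Cauchy–Schwarz,
$$u^\ell k/2\le pu^\ell\omega+\sqrt{pu^\ell\,TW}.$$
Since $p\omega=k/4$, we get $W\ge u^\ell k^2/(16pT)$. Substituting $u^\ell k=n(n/k)^{1/(\ell-1)}$ finishes the proof. ∎

### A.2 Proof of Part (c)

Let both the dataset and the query set be $\{0,1\}^d$. Put $\alpha=2(c^2-1)/(2c^2-1)$, so that $c^2(1-\alpha)=1-\alpha/2$. Let $k$ be the size of a Hamming ball of radius $\lfloor(1-\alpha)d/2\rfloor$. By Hoeffding's inequality, every query is $(k,K,c)$-separated for $K=\lfloor ne^{-\alpha^2d/8}\rfloor$.

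Let $H$ be the binary entropy of $(1-\alpha)/2$. Then $k\ge2^{Hd}/d^{O(1)}$, and hence $n/k\le d^{O(1)}e^{\alpha^2d}$.

Let $P_\alpha$ be the noise operator that flips each bit with probability $(1-\alpha)/2$. Starting from $q$, it gives each point of $N_k(q)$ probability at least $2^{-Hd}$. The fraction $f_\Lambda(q)$ of $N_k(q)$ that lies in a list $\Lambda$ is therefore at most $d^{O(1)}P_\alpha1_\Lambda(q)$.

The hypercontractive inequality [17] states that $\|P_\alpha f\|_\sigma\le\|f\|_2$ for $\sigma=1+\alpha^{-2}$, under the uniform measure. Thus
$$\mathrm E_q\,f_\Lambda(q)^\sigma\le d^{O(1)}(|\Lambda|/n)^{\sigma/2}.$$

The recall assumption gives $\mathrm E_q\max_\Lambda f_\Lambda(q)\ge1/(2p)$. By Jensen's inequality and $\sigma\ge2$,
$$(2p)^{-\sigma}\le\sum_\Lambda\mathrm E_q\,f_\Lambda(q)^\sigma\le d^{O(1)}\,\frac Wn\Big(\frac Tn\Big)^{\sigma/2-1}.$$
For $p=n^{o(1)}$ and $T\le Kn^{o(1)}$, it follows that
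$$W\ge K(n/K)^{\sigma/2}n^{-o(1)}\ge Ke^{d/16-o(d)}\ge K(n/k)^{1/(16\alpha^2)-o(1)}.$$
The claim follows from $\alpha\le2(c^2-1)$. ∎
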